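# Duality up to constants, and a characterization of Young conjugation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the theory of Orlicz spaces, convex functions are compared only up to dilations and additive constants. We show that for Young functions on $\mathbb R^n$, $n\ge3$, this coarse order still determines the Legendre transform: every order-reversing involution is equivalent to it, up to a linear change of variable. No uniformity of the constants is assumed. In the plane the same holds after conjugation by a homogeneous bi-Lipschitz map, which cannot always be taken linear. On the line it fails.

## 1. Introduction

Duality is often needed only up to constants. Two convex functions which differ by a dilation of the argument define the same Orlicz space, and the Legendre transform
$$(\mathcal L\phi)(y)=\sup_x\,(\langle x,y\rangle-\phi(x))$$
descends to the duality of these spaces. Artstein-Avidan and Milman [AM1] proved that, up to linear terms, $\mathcal L$ is the only involution of the lower semi-continuous convex functions which reverses the pointwise order. We ask whether this remains true when the pointwise order is replaced by inclusion of Orlicz spaces. The answer depends on the dimension.

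Let $\mathcal Y(\mathbb R^n)$ be the class of *Young functions*: lower semi-continuous convex $\phi:\mathbb R^n\to[0,\infty]$ which vanish at $0$, are finite near $0$, and tend to infinity at infinity. Let $\mathcal Y_e(\mathbb R^n)$ be the subclass of even ones. Write $\phi\preceq\psi$ if there is $C\ge1$, depending on $\phi$ and $\psi$, with
$$\phi(x)\le\psi(Cx)+C\qquad\text{for all }x,$$
and write $\phi\simeq\psi$ if $\phi\preceq\psi\preceq\phi$. For background see [KR] and, in several variables, [Ci]. The transform $\mathcal L$ is an involution of both classes, and it reverses $\preceq$.

**Theorem 1.** *Let $n\ge3$, and let $\mathcal T:\mathcal Y(\mathbb R^n)\to\mathcal Y(\mathbb R^n)$ satisfy*

1. *$\mathcal T\mathcal T\phi\simeq\phi$,*
2. *$\phi\preceq\psi$ implies $\mathcal T\psi\preceq\mathcal T\phi$.*

*Then there is a symmetric $B\in GL_n$ such that $\mathcal T\phi\simeq(\mathcal L\phi)\circ B$ for every $\phi$. The same holds on $\mathcal Y_e(\mathbb R^n)$, with $B$ symmetric or skew-symmetric.*

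In the plane there are new dualities. Let $G_2$ be the group of odd, positively homogeneous, bi-Lipschitz bijections of $\mathbb R^2$, and put $G_n=GL_n$ for $n\ge3$. We use $\preceq$ and $\mathcal L$ also for functions $\phi\circ H$ with $H\in G_2$. These need not be convex, but we shall see that they are equivalent to Young functions.

**Theorem 2.** *A transform of $\mathcal Y(\mathbb R^2)$ or $\mathcal Y_e(\mathbb R^2)$ satisfies conditions 1 and 2 if and only if*
$$\mathcal T\phi\simeq\big(\mathcal L(\phi\circ H)\big)\circ B\circ H^{-1}\qquad\text{for every }\phi,$$
*for some $H\in G_2$ and some $B\in GL_2$ as in Theorem 1. Some of these transforms are not equivalent to $\phi\mapsto(\mathcal L\phi)\circ A$ for any linear $A$.*

In particular, for $n\ge2$ the order alone forces a duality to exchange $|x|^p$ with $|x|^q$, where $1<p<\infty$ and $1/p+1/q=1$. For $n=1$ even this is false (Remark 15). Both theorems follow from a description of the order-preserving transforms.

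**Theorem 3.** *Let $n\ge2$, and let $\mathcal F$ map $\mathcal Y(\mathbb R^n)$, or $\mathcal Y_e(\mathbb R^n)$, to itself. Assume that*

1. *$\phi\preceq\psi$ if and only if $\mathcal F\phi\preceq\mathcal F\psi$,*
2. *every function in the class is equivalent to some $\mathcal F\phi$.*

*Then there is $H\in G_n$ with $\mathcal F\phi\simeq\phi\circ H$ for every $\phi$. Conversely, every $H\in G_n$ defines such a transform.*

The theorem of [AM1] has been extended to non-negative convex functions vanishing at the origin [AM2], to windows [AFM], and to Banach spaces [IRS], [CL]. For convex bodies see [BSc]. Closest to our results are the stability theorems of [AM3] and of Florentin and Segal [FS]. There the pointwise order is preserved or reversed up to one error constant, fixed in advance for all functions, and no nonlinear change of variable appears in the plane. To our knowledge the order $\preceq$ has not been studied from this point of view.

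The proof in [AM1] begins by recognizing delta-type and affine functions, which carry the points and hyperplanes of $\mathbb R^{n+1}$. Here these are lost: all Young functions with bounded domain are equivalent, and so are all those of linear growth. The order sees only behaviour at infinity. Quotients of this kind can have automorphisms which come from no point map; under the continuum hypothesis this happens for the subsets of $\mathbb N$ modulo finite sets [Ru].

We follow [AM1] in looking first for extremal elements and applying projective geometry to them (Sections 2 and 3). This gives a map on directions only. The main step, in Section 4, shows that this map also governs functions whose direction of slow growth changes with the level. Section 5 completes the proofs, and Section 6 contains consequences.

## 2. First observation: Level sets suffice

Until Remark 15 we assume $n\ge2$. We treat both classes together, and call the second the *even case*.

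Let $D$ be the Euclidean unit ball. A *body* is a compact convex set with $0$ in its interior, required to be symmetric in the even case. Its radial function is $r_M(u)=\max\{r:ru\in M\}$, and its gauge is $\|\cdot\|_M$. A *profile* is a family of bodies $K=(K_t)_{t\ge1}$ with
$$K_s\subset K_t\subset (t/s)K_s\qquad(1\le s\le t).$$
We call $t$ the *level*, and write $r_K(t,u)=r_{K_t}(u)$. Put $K\preceq L$ if $K_t\subset CL_t$ for some $C$ and all $t$. A failure of this relation is always witnessed at arbitrarily large levels. Let $\mathcal K$ be the ordered set of equivalence classes of profiles.

**Lemma 4.** *The map $\phi\mapsto(\{\phi\le t\})_{t\ge1}$ identifies the equivalence classes of Young functions with $\mathcal K$, reversing the order.*

*Proof.* The level sets form a profile, by convexity. If $\phi\le\psi(C\,\cdot)+C$, then $\{\psi\le t\}\subset C(1+C)\{\phi\le t\}$ for $t\ge1$. Conversely, if $\{\psi\le t\}\subset C\{\phi\le t\}$ for all $t\ge1$, then $\phi(x/C)\le\max(\psi(x),1)$. (These two implications use only convexity along rays from $0$.) Finally, given a profile $K$, the Young function
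$$\phi(x)=\sup_{t\ge1}\,t\,(\|x\|_{K_t}-1)_+\tag{1}$$
satisfies $K_s\subset\{\phi\le s\}\subset2K_s$ for all $s\ge1$. $\square$

The set $\mathcal K$ is a lattice, with $(K\wedge L)_t=K_t\cap L_t$ and $(K\vee L)_t=\operatorname{conv}(K_t\cup L_t)$. Its least element is $\bot=(D)$, and its greatest is $\top=(tD)$.

A profile $(\rho(t)D)$, and also its class, is called *radial*. We identify it with the function $\rho$. Thus $\rho>0$ is non-decreasing and $\rho(t)/t$ is non-increasing; in particular $\rho$ is continuous. Let $K^+(t)$ and $K^-(t)$ be the outer and inner radii of $K_t$ about $0$. Then $K^+$ is the least radial class above $K$, and $K^-$ is the greatest one below it. Call $K$ *regular* if $K^-\not\simeq\bot$ and $K^+\not\simeq\top$, that is, if $K^-(t)\to\infty$ and $K^+(t)/t\to0$.

Regular radial profiles can grow arbitrarily slowly. Indeed, if $t_k\to\infty$ and $1\le\lambda_k\to\infty$, then
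$$\alpha(t)=\min\Big(\sqrt t,\ \inf_k\lambda_k\max(1,t/t_k)\Big)\tag{2}$$
is regular, $1\le\alpha\le\sqrt t$, and $\alpha(t_k)\le\lambda_k$.

A *direction* is a unit vector $u$. We put $[u]=[0,u]$ and $d(u,v)=|u-v|$. In the even case we identify $u$ with $-u$, and put $[u]=[-u,u]$ and $d(u,v)=\min|u\pm v|$. Let $\operatorname{pos}(u_1,\dots,u_m)$ be the convex cone generated by the segments $[u_i]$. For numbers $0<\sigma\le\rho$, define the *needle*
$$N(\sigma,\rho,u)=\operatorname{conv}(\sigma D\cup\rho[u]).$$

**Lemma 5.**

a. *The radial function of $N(\sigma,\rho,u)$ at $v$ is within a factor $2$ of $\min(\rho,\sigma/d(u,v))$.*

b. *If $M\supset\sigma D$ is a body and $r=\min(\rho,r_M(u))$, then*
$$N(\sigma,r,u)\subset M\cap N(\sigma,\rho,u)\subset3N(\sigma,r,u).$$

c. *If $\sigma\le y\le\rho$, the outer radius of $N(y,\rho,u)\cap N(\sigma,\rho,v)$ is within a factor $6$ of $\min(\rho,y/d(u,v))$.*

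*Proof.* Every point of $N(\sigma,\rho,u)$ has the form $z+au$ with $|z|\le\sigma$ and $0\le a\le\rho$, after a choice of sign of $u$ in the even case.

If $rv=z+au$, then $|r-a|\le\sigma$, so $r|u-v|\le2\sigma$. Conversely, for $r=\min(\rho,\sigma/d(u,v))$ we have $rv\in\rho[u]+\sigma D\subset2N(\sigma,\rho,u)$. This proves (a).

If $z+au\in M$, then $au/2\in M$, because $-z\in M$. Hence $a\le2r$, which proves (b). Part (c) follows from (a) and (b). $\square$

Below, $\lesssim$ and $\asymp$ denote inequalities with constants independent of the level.

## 3. Second observation: Directions and radial classes are visible in the order

Fix an order automorphism $\mathcal F$ of $\mathcal K$. For a direction $u$, let $R_u$ be the profile $(N(1,t,u))_{t\ge1}$.

**Lemma 6.** *There is a bijection $h$ of the set of directions with $\mathcal FR_u\simeq R_{hu}$. Moreover, $u\in\operatorname{pos}(u_1,\dots,u_m)$ if and only if $hu\in\operatorname{pos}(hu_1,\dots,hu_m)$.*

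*Proof.* Put $K_\infty=\bigcap_tt^{-1}K_t$, a decreasing intersection of compact convex sets. Then $R_u\preceq K$ if and only if $K_\infty$ contains a positive multiple of $u$, and $K\simeq\top$ if and only if $0\in\operatorname{int}K_\infty$. By compactness, $(K\vee L)_\infty=\operatorname{conv}(K_\infty\cup L_\infty)$.

Call $K$ *negligible* if $K\vee L\simeq\top$ implies $L\simeq\top$. If $K_\infty=\{0\}$, then $K$ is negligible. If instead $R_u\preceq K$, let $A=\{x\in D:\langle x,u\rangle\le0\}$, or $A=D\cap u^\perp$ in the even case. The profile $L_t=\operatorname{conv}(D\cup tA)$ has $L_\infty=A$, and shows that $K$ is not negligible.

Since $(R_u)_\infty=[u]$, the classes $R_u$ are distinct, and they are exactly the minimal non-negligible classes. So $\mathcal F$ permutes them. Finally, $u\in\operatorname{pos}(u_1,\dots,u_m)$ is equivalent to $R_u\preceq\bigvee_iR_{u_i}$. $\square$

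**Lemma 7.** *$\mathcal F$ permutes the radial classes. Hence it commutes with $K\mapsto K^\pm$, and it permutes the regular classes.*

*Proof.* By Lemma 6 it suffices to show that $K$ is radial if and only if
$$K\simeq\bigvee_i(K\wedge R_{u_i})\quad\text{whenever }\operatorname{pos}(u_1,\dots,u_m)=\mathbb R^n.\tag{3}$$
We may assume $D\subset K_1$. By Lemma 5(b), $K\wedge R_u$ is equivalent to $(N(1,r_K(t,u),u))_t$. Thus radial classes satisfy (3).

Conversely, assume (3). Apply it to the family consisting of $\pm u$ and $\pm e_2,\dots,\pm e_n$, where the $e_i$ form an orthonormal basis of $u^\perp$. This gives $\max_{x\in K_t}\langle x,u\rangle\lesssim r_K(t,u)$. Therefore $r_K(\cdot,v)\lesssim r_K(\cdot,u)$ whenever $\langle u,v\rangle>0$. As the sphere is connected, any two of the functions $r_K(\cdot,u)$ are equivalent. Now (3) shows that $K$ is radial. $\square$

We next allow the direction to vary with the level. A *frame* consists of radial profiles $\sigma\le\rho$ and levels $1=s_0<s_1<\dots\to\infty$ with $\sigma(s_m)=\rho(s_m)$ for $m\ge1$. Its *blocks* are the intervals $I_m=[s_{m-1},s_m)$. A choice of one direction $v_m$ for each block gives a *field*
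$$U_t=N(\sigma(t),\rho(t),v_m),\qquad t\in I_m.$$
This is a profile, because at the level $s_m$ the needle is a ball. For the same reason, choosing one of $\sigma,\rho$ on each block gives a radial profile.

A *box frame* is defined by increasing sequences $a_m,b_m$ with $a_0=b_0=1$, $a_m/a_{m-1}\to\infty$ and $b_m/b_{m-1}\to\infty$. We put $s_m=a_mb_m$ and
$$\sigma(t)=\max(a_{m-1},t/b_m),\qquad\rho(t)=\min(a_m,t/b_{m-1})\qquad(t\in I_m).$$
Both $\sigma$ and $\rho$ are regular. At the level $p_m=a_mb_{m-1}$, the ratio $\rho/\sigma$ equals $\min(a_m/a_{m-1},b_m/b_{m-1})$, which tends to infinity. Such step-like profiles are familiar from the discretization of quasi-concave functions in interpolation theory; see [BK].

**Lemma 8.** *For every box frame $(\sigma,\rho)$ there is a frame $(\sigma',\rho')$ with $\sigma'\simeq\mathcal F\sigma$ and $\rho'\simeq\mathcal F\rho$. For every field $U'$ of this frame, $\mathcal F^{-1}U'$ is equivalent to a field of $(\sigma,\rho)$.*

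*Proof.* Let $f_0$ equal $\rho$ on the even-numbered blocks and $\sigma$ on the others, and let $f_1$ be the opposite choice. These are incomparable. So radial representatives of $\mathcal Ff_0$ and $\mathcal Ff_1$ are incomparable continuous functions, and they coincide at arbitrarily large levels. Take their minimum and maximum as $\sigma'$ and $\rho'$.

A field $U'$ is minimal among the classes $K$ with $\sigma'\preceq K$ and $K^+\simeq\rho'$. Indeed, if such a $K$ satisfies $K\preceq U'$, we may choose its representative with $\sigma'(t)D\subset K_t\subset U'_t$. By Lemma 5(b), the radial function of $K_t$ in the direction of the field is at least $K^+(t)/3\gtrsim\rho'(t)$. Thus $U'\preceq K$.

Hence $K\simeq\mathcal F^{-1}U'$ is minimal subject to $\sigma\preceq K$ and $K^+\simeq\rho$. Choose directions $v_m$ with $a_mv_m\in CK_{p_m}$. The inclusions defining a profile give $\rho(t)v_m\in CK_t$ for all $t\in I_m$. So the field with directions $v_m$ lies below $K$, and by minimality it is equivalent to $K$. $\square$

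## 4. Transferring sequences of directions

Lemma 8 relates neither the levels nor the directions of the two fields. The next statement supplies the information we need about directions. Its proof repeats each direction infinitely often, so that Lemma 6 applies to it, and then joins one repetition to the prescribed level inside a single block.

**Theorem 9.** *Let $\alpha,\beta$ be regular radial profiles. Let $t_k\to\infty$ and $0<\varepsilon_k<1$, and let $u_k^1,\dots,u_k^p$ be directions, $k=1,2,\dots$. Then there are a frame $(\sigma,\rho)$ with fields $U^1,\dots,U^p$, and a frame $(\sigma',\rho')$ with fields $U'^1,\dots,U'^p$, such that $\sigma'\simeq\mathcal F\sigma$, $\rho'\simeq\mathcal F\rho$, $U'^i\simeq\mathcal FU^i$, and the following hold.*

1. *For infinitely many $k$ we have $\sigma(t_k)\le\alpha(t_k)$ and $\beta(t_k)\le\rho(t_k)$, and for every $i$ the direction of $U^i$ at the level $t_k$ is within $\varepsilon_k$ of $u_k^i$.*
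2. *There is an integer-valued function $j(s)\to\infty$ such that, for every $i$ and $s$, the direction of $U'^i$ at the level $s$ is $h(u^i_{j(s)})$.*

*Proof.* **Step One.** Fix any box frame $(\sigma_0,\rho_0)$, and call its blocks *cells*. Colour the cells by positive integers, using each colour infinitely often. Let $X^i$ be the field with direction $u_k^i$ on the cells of colour $k$. Define radial profiles as follows:

- $f_k$ equals $\rho_0$ on the cells of colour $k$, and $\sigma_0$ elsewhere;
- $f_{>l}$ equals $\rho_0$ on the cells of colour greater than $l$, and $\sigma_0$ elsewhere, so that $f_{>0}=\rho_0$;
- $g$ equals $\min(\rho_0,\sigma_0/\varepsilon_k)$ on the cells of colour $k$, for each $k$.

The ratio $\rho_0/\sigma_0$ is unbounded on the cells of each colour. Using also Lemma 5(b), we have
$$f_k\not\preceq g,\qquad f_k\preceq f_{>l}\quad(0\le l<k),\qquad f_k\wedge R_{u^i_k}\preceq X^i.\tag{4}$$

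**Step Two.** Fix representatives $g'$, $f'_{>l}$, $X'^i$ of the images under $\mathcal F$, the first two radial. By (4) and Lemma 6, we can choose for each $k$ a radial representative $e_k$ of $\mathcal Ff_k$ so small that
$$e_k(1)\le1/k,\qquad e_k\le f'_{>l}\quad(l<k),\qquad e_k(s)\,h(u_k^i)\in X'^i_s\quad\text{for all }s,i.$$
Since $e_k\not\preceq g'$, there is a level at which $e_k>kg'$. Replace $e_k$ by its minimum with its value at that level. It is now bounded, and it retains all the listed properties.

Put $e=\sup_ke_k$. As $e_k(s)\le s/k$, this is a radial profile, and the supremum at $s$ is attained at some index $\nu(s)$. We have $e\not\preceq g'$, so $e(s)\to\infty$. Because each $e_k$ is bounded, it follows that $\nu(s)\to\infty$, and also that $e\preceq f'_{>l}$ for every $l$. Finally,
$$e(s)\,h(u^i_{\nu(s)})\in X'^i_s\qquad\text{for all }s,i.\tag{5}$$

**Step Three.** Let $\eta$ be a radial representative of $\mathcal F^{-1}e$. Then $\eta\not\preceq g$, and $\eta\preceq f_{>l}$ for all $l\ge0$. Choose levels $z_q\to\infty$ with $\eta(z_q)/g(z_q)\to\infty$. On the cells of any one colour $l$ we have $\eta\lesssim f_{>l}=\sigma_0\le g$. So the colour $k_q$ of the cell containing $z_q$ tends to infinity.

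Let $J_q$ be the smallest closed interval containing this cell and the level $t_{k_q}$. Then $\min J_q\to\infty$. Put $\alpha_1=\min(\alpha,\sigma_0)$ and $\beta_1=\max(\beta,\rho_0)$; both are regular. After passing to a subsequence, there is a box frame $(\sigma,\rho)$ whose $q$-th block contains $J_q$, with
$$\sigma\le\alpha_1\le\beta_1\le\rho\qquad\text{on }J_q.\tag{6}$$
Indeed, suppose $a_{q-1},b_{q-1}$ have been chosen. Take the next interval so far out that $\alpha_1(t)\ge a_{q-1}$ and $\beta_1(t)\le t/b_{q-1}$ on it; it then lies beyond $a_{q-1}b_{q-1}$. Next take $a_q\ge(q+1)a_{q-1}$ and $b_q\ge(q+1)b_{q-1}$ so large that $\beta_1(t)\le a_q$, $t/b_q\le\alpha_1(t)$ and $t<a_qb_q$ on it.

Call the cells containing the remaining levels $z_q$ *selected*. Let $f$ equal $\rho_0$ on the selected cells, and $\sigma_0$ elsewhere. At $z_q$ we have $\eta\lesssim\rho_0=f\le\rho$. Consequently
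$$\eta\wedge f\wedge\rho\not\preceq g.\tag{7}$$

**Step Four.** Let $(\sigma',\rho')$ be given by Lemma 8, and let $f'$ be a radial representative of $\mathcal Ff$. By (7), there are levels $y_m\to\infty$ along which $\min(e,f',\rho')/g'\to\infty$. We may take them in distinct blocks of $(\sigma',\rho')$.

On the block containing $y_m$, put $j(s)=\nu(y_m)$. On every other block, let $j(s)$ be the number of that block. Then $j(s)\to\infty$. Define the fields $U'^i$ by assertion 2.

By (5), at the level $y_m$ both $U'^i$ and $X'^i$ contain a point of norm $\min(e,\rho')(y_m)$ in the direction $h(u^i_{\nu(y_m)})$. Therefore
$$f'\wedge\bigwedge_i(U'^i\wedge X'^i)^+\not\preceq g'.\tag{8}$$

**Step Five.** By Lemma 8, $\mathcal F^{-1}U'^i$ is represented by a field $U^i$ of $(\sigma,\rho)$. Applying $\mathcal F^{-1}$ to (8), we find arbitrarily large levels $t$ at which
$$f(t)>g(t)\quad\text{and}\quad(U^i\wedge X^i)^+(t)>6g(t)\ \text{ for all }i.$$
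The first inequality forces $t$ to lie in a selected cell, say the $q$-th, and it forces $g(t)=\sigma_0(t)/\varepsilon_k$ with $k=k_q$.

Let $v^i$ be the direction of $U^i$ on the $q$-th block. By (6), $U^i_t\subset N(\sigma_0(t),\rho(t),v^i)$ and $X^i_t\subset N(\sigma_0(t),\rho(t),u^i_k)$. Lemma 5(c) gives
$$6\sigma_0(t)/\varepsilon_k<(U^i\wedge X^i)^+(t)\le6\sigma_0(t)/d(v^i,u_k^i).$$
Thus $d(v^i,u_k^i)<\varepsilon_k$ for all $i$. The level $t_k$ lies in $J_q$, hence in the same block, and (6) holds there. This proves assertion 1. $\square$

## 5. Directions determine the transform, and proofs of the theorems

We first show that $G_2$ acts. In the plane put
$$(\mathcal S\phi)(y)=\sup_x\,(\det(y,x)-\phi(x)).$$
This is $\mathcal L\phi$ composed with a rotation through a right angle, and $(\mathcal S\mathcal S\phi)(x)=\phi(-x)$.

**Lemma 10.** *Every $H\in G_n$ defines an order automorphism $\phi\mapsto\phi\circ H^{-1}$ of the equivalence classes, whose map on directions is $u\mapsto Hu/|Hu|$. If $n=2$, and $\epsilon=\pm1$ according as $H$ preserves or reverses orientation, then*
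$$\mathcal S(\phi\circ H)\simeq(\mathcal S\phi)\circ(\epsilon H).\tag{9}$$

*Proof.* Let $n=2$. Then $|Hx|\asymp|x|$, and $u\mapsto Hu/|Hu|$ is an odd bi-Lipschitz homeomorphism of the circle. It maps half-circles to half-circles, so $\det(\epsilon Hy,Hx)$ has the sign of $\det(y,x)$. For unit vectors, $|\det(u,v)|\asymp\min|u\pm v|$. Hence
$$\det(\epsilon Hy,Hx)_+\asymp\det(y,x)_+$$
uniformly in $x$ and $y$. The supremum defining $\mathcal S$ does not change when the determinant is replaced by its positive part. So $\mathcal S(\phi\circ H)$ lies between two dilates of $(\mathcal S\phi)\circ(\epsilon H)$, which proves (9).

The left side of (9) belongs to our class, and $\mathcal S\phi$ is an arbitrary member of the class. Thus every $\psi\circ H$ is equivalent to a member of the class. For $n\ge3$ this is obvious.

In all dimensions, homogeneity shows that composition with $H^{\pm1}$ preserves $\preceq$, so we obtain an automorphism. The level sets of $\phi\circ H^{-1}$ are the images under $H$ of those of $\phi$. So the image of $R_u$ dominates $R_{Hu/|Hu|}$, and by Lemma 6 it equals it. $\square$

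**Lemma 11.** *The map $h$ of Lemma 6 is induced by an element of $G_n$.*

*Proof.* Outside the even case, $v=-u$ holds exactly when $v\ne u$ and $\operatorname{pos}(u,v)$ contains no third direction. So $h$ is odd. In both cases, then, $h$ induces a bijection of projective space which preserves collinearity in both directions.

Let $n\ge3$. By the fundamental theorem of projective geometry [Art], such a bijection of real projective space of dimension at least two is induced by a linear map. This settles the even case. In the other case we may compose with a linear map and assume $hu=\pm u$ for each $u$. If $u,v$ are independent, the direction of $u+v$ is mapped into $\operatorname{pos}(hu,hv)$, which forces the signs at $u$ and $v$ to agree. So the sign is constant.

Let $n=2$. We claim that for some $C$,
$$d(hu,hv)\le d(hw,hz)\quad\Longrightarrow\quad d(u,v)\le C\,d(w,z).\tag{10}$$
Otherwise there are $u_k,v_k,w_k,z_k$ satisfying the hypothesis of (10), with $d(u_k,v_k)>k\delta_k$, where $\delta_k=d(w_k,z_k)$. Necessarily $0<\delta_k\to0$.

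Apply Theorem 9 to these four sequences, with $\alpha=t^{1/3}$, $\beta=t^{2/3}$, $t_k=\delta_k^{-3}$ and $\varepsilon_k=\delta_k/4$. Call the resulting fields $U,V,W,Z$. By assertion 2 and Lemma 5(c), $(W'\wedge Z')^+\preceq(U'\wedge V')^+$. Hence $(W\wedge Z)^+\preceq(U\wedge V)^+$.

At the levels $t_k$ of assertion 1, however, $\rho/\sigma\ge1/\delta_k$. So at these levels Lemma 5(c) gives
$$(W\wedge Z)^+\gtrsim\sigma/\delta_k,\qquad(U\wedge V)^+\lesssim\sigma/(k\delta_k).$$
This contradiction proves (10).

Applied to $\mathcal F^{-1}$, the claim says that $d(u,v)\le d(w,z)$ implies $d(hu,hv)\le Cd(hw,hz)$. Let $\delta=d(u,v)>0$. The circle of directions contains $m\ge\max(2,c/\delta)$ points at mutual distances at least $\delta$, where $c>0$ is absolute. Two of their images are within $2\pi/m$ of each other. Taking these two points as $w,z$, we get $d(hu,hv)\le C'\delta$.

So $h$ is Lipschitz, and by symmetry so is $h^{-1}$. In the even case, lift $h$ to an odd bi-Lipschitz homeomorphism of the unit circle. The map $H(ru)=r\,hu$ belongs to $G_2$ and induces $h$. $\square$

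**Lemma 12.** *If $h$ is the identity, then $\mathcal F$ is the identity of $\mathcal K$.*

*Proof.* Let $\alpha_0\le\beta_0$ be radial representatives of $\mathcal F^{-1}(t^{1/3})$ and $\mathcal F^{-1}(t^{2/3})$. Put
$$\theta=(\beta_0/\alpha_0)^3\ge1,\qquad c=\alpha_0/\theta^{1/3}.$$
These are continuous positive functions of the level.

**Step One.** We show that if $K$ is regular and $K'\simeq\mathcal FK$, then
$$r_K(t,u)\asymp c(t)\,r_{K'}(\theta(t),u),\qquad\text{uniformly in }t\text{ and }u.\tag{11}$$
Suppose not. Then there are $t_k\to\infty$ and $u_k$ at which the larger side of (11) exceeds the smaller by a factor $Q_k\to\infty$.

Put $\gamma=\min(\alpha_0,K^-)$ and $\Gamma=\max(\beta_0,K^+)$. Consider the following four profiles and representatives of their images:
$$(K^1,K^2,K^3,K^4)=(\alpha_0,\beta_0,K,\gamma),\qquad(K'^1,K'^2,K'^3,K'^4)=(s^{1/3},s^{2/3},K',\gamma'),$$
where $\gamma'=\min(s^{1/3},K'^-)$. At every level, $\gamma D\subset K^i\subset\Gamma D$ and $\gamma'D\subset K'^i$. Define the regular profiles $\alpha=\sqrt\gamma$ and $\beta=\sqrt{t\Gamma}$, and the numbers
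$$x_k^i=r_{K^i}(t_k,u_k),\qquad\lambda^i_k=\frac{\Gamma(t_k)}{x_k^i}\ge1,\qquad\kappa_k=\min\Big(Q_k^{1/6},\frac{\gamma(t_k)}{\alpha(t_k)},\frac{\beta(t_k)}{\Gamma(t_k)}\Big).$$
Since $\kappa_k\to\infty$, we may assume $\kappa_k>1$. Choose directions $v_k^i,w_k^i$ with
$$d(u_k,v_k^i)=1/\lambda_k^i,\qquad d(u_k,w_k^i)=1/(\kappa_k\lambda_k^i).$$
Apply Theorem 9 to these nine sequences of directions, with $\varepsilon_k=\gamma(t_k)/(4\kappa_k\Gamma(t_k))$. Call the resulting fields $U,V^i,W^i$.

Define $y^i=((K^i\vee\sigma)\wedge U)^+$. For a radial $y$ with $\sigma\le y\le\rho$, and a field $V$, define $y*V=((y\vee U)\wedge V)^+$. At a level where $U$ and $V$ have directions $u$ and $v$, Lemma 5 gives
$$y^i\asymp\min\big(\rho,r_{K^i\vee\sigma}(u)\big),\qquad y*V\asymp\min\big(\rho,y/d(u,v)\big).\tag{12}$$
We claim that
$$\bigwedge_i\,(y^i*W^i)\ \not\preceq\ (\sigma*W^4)\vee\bigvee_i\,(y^i*V^i).\tag{13}$$
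Evaluate at a level $t_k$ from assertion 1 of Theorem 9. There $\sigma\le\gamma/\kappa_k$ and $\rho\ge\kappa_k\Gamma$. Moving the directions by at most $\varepsilon_k$ changes each of the prescribed distances by a factor of at most $2$. It changes the gauge of $K^i_{t_k}$ at $u_k$ by at most $\varepsilon_k/\gamma\le1/(4\Gamma)$, which is at most a quarter of its value. Thus $y^i\asymp x_k^i$. By (12), the left side of (13) is $\asymp\kappa_k\Gamma$, and the right side is $\lesssim\Gamma$. This proves (13).

Both sides of (13) are built using only $\wedge$, $\vee$ and $(\cdot)^+$. So (13) also holds for the primed objects. Choose levels $s\to\infty$ along which the ratio of the left side to the right side tends to infinity, and put $k=j(s)\to\infty$. Since $h$ is the identity, the directions of the primed fields at $s$ are exactly $u_k,v_k^i,w_k^i$. Write $A\ll A'$ if $A/A'\to0$ along these levels. By (12), for all $i$ and $l$,
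$$\max\Big(\min(\rho',\kappa_k\lambda_k^4\sigma'),\ \min(\rho',\lambda_k^ly'^l)\Big)\ll\min(\rho',\kappa_k\lambda_k^iy'^i).$$
The right side is at most $\rho'$, so eventually neither minimum on the left equals $\rho'$. It follows that
$$\sigma'\ll y'^4,\qquad y'^l\ll\rho',\qquad\lambda_k^ly'^l\ll\kappa_k\lambda_k^iy'^i.$$
The first two relations and (12) give $\sigma'\ll\gamma'$, and then $y'^l\asymp r_{K'^l}(s,u_k)$. By the third, for large $s$ the numbers
$$q^l=r_{K'^l}(s,u_k)/x_k^l$$
are within a factor $\kappa_k$ of one another.

Now $q^2/q^1=(s/\theta(t_k))^{1/3}=c(t_k)q^1$. So $c(t_k)q^1$ is within a factor $\kappa_k$ of $1$, and $s$ is within a factor $\kappa_k^3$ of $\theta(t_k)$. Since $K'$ is a profile, the quantity
$$\frac{c(t_k)\,r_{K'}(\theta(t_k),u_k)}{r_K(t_k,u_k)}=\frac{r_{K'}(\theta(t_k),u_k)}{r_{K'}(s,u_k)}\cdot\frac{q^3}{q^1}\cdot c(t_k)q^1$$
is within a factor $\kappa_k^5$ of $1$. Thus $Q_k\le\kappa_k^5\le Q_k^{5/6}$, which is impossible. This proves (11).

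**Step Two.** We show that $c\asymp1$ and $\theta(t)\asymp t$. For regular radial $\rho$, with $\rho'$ a radial representative of $\mathcal F\rho$, (11) reads
$$\rho(t)\asymp c(t)\,\rho'(\theta(t)).\tag{14}$$
If $\theta$ were bounded along some $t_k\to\infty$, then both $t_k^{1/3}$ and $t_k^{2/3}$ would be $\asymp c(t_k)$. Hence $\theta(t)\to\infty$.

If $c(t_k)\to\infty$, then (2) provides a regular $\rho$ with $\rho(t_k)\le\sqrt{c(t_k)}$ for large $k$, contrary to (14). If $c(t_k)\to0$, then (2) provides a regular $\rho'$ with $\rho'(\theta(t_k))\le1/c(t_k)$ for large $k$. Its preimage $\rho$ is regular, but by (14) it is bounded along $t_k\to\infty$, again a contradiction. Thus $c\asymp1$.

The map $\rho\mapsto\tilde\rho=t/\rho$ permutes the regular radial profiles, and (14) gives
$$\tilde\rho(t)\asymp\frac{t}{c(t)\theta(t)}\,\widetilde{\rho'}(\theta(t)).$$
The same argument shows that $t/(c\theta)\asymp1$. Hence $\theta(t)\asymp t$, and (11) yields $\mathcal FK\simeq K$ for every regular $K$.

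**Step Three.** Let $K$ be arbitrary, and let $K'\simeq\mathcal FK$. For a regular radial $\alpha$ with $1\le\alpha\le\sqrt t$, the profile $K^\alpha=(K\vee\alpha)\wedge(t/\alpha)$ is regular. Since $\mathcal F$ fixes $\alpha$, $t/\alpha$ and $K^\alpha$, we have $K^\alpha\simeq K'^\alpha$.

Since $\bot\preceq K\preceq\top$, the body $K^\alpha_t$ lies between $K_t/(C\alpha(t))$ and $C\alpha(t)K_t$, and likewise for $K'$. Therefore $K_t\subset C_\alpha\,\alpha(t)^2K'_t$ for all $t$.

If $K\not\preceq K'$, there are $t_k\to\infty$ and $1\le\lambda_k\to\infty$ with $K_{t_k}\not\subset\lambda_kK'_{t_k}$. Choosing $\alpha(t_k)\le\lambda_k^{1/3}$ by (2), we reach a contradiction. The reverse inequality is proved in the same way. $\square$

*Proof of Theorem 3.* By Lemma 4, $\mathcal F$ induces an automorphism of $\mathcal K$. By Lemmas 10 and 11, composing it with a transform coming from $G_n$ makes $h$ the identity. Now apply Lemma 12. The converse is Lemma 10. $\square$

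*Proof of Theorem 1.* The transform $\mathcal T\mathcal L$ satisfies the assumptions of Theorem 3. So $\mathcal T\phi\simeq(\mathcal L\phi)\circ B$ for some $B\in GL_n$, and
$$\mathcal T\mathcal T\phi\simeq\phi\circ(B^*)^{-1}B.$$
By condition 1 and Lemma 10, $(B^*)^{-1}B$ fixes every direction. Hence $B=\lambda B^*$, where $\lambda>0$, or $\lambda\ne0$ in the even case. Transposing gives $\lambda^2=1$. $\square$

*Proof of Theorem 2.* The stated formula is a conjugate of $\phi\mapsto(\mathcal L\phi)\circ B$ by an automorphism from Lemma 10. So it satisfies conditions 1 and 2.

Conversely, Theorem 3 gives $\mathcal T\phi\simeq(\mathcal S\phi)\circ H_0$ for some $H_0\in G_2$. By (9),
$$\mathcal T\mathcal T\phi\simeq\phi\circ(-\epsilon H_0^2).\tag{15}$$
So the homeomorphism $h_0$ of the unit circle induced by $H_0$ satisfies $h_0^2=\pm\mathrm{id}$. Together with $-\mathrm{id}$, it generates a finite group.

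Average arc length over this group. The result is an invariant measure whose density is bounded above and below. Let $g$ be an orientation-preserving homeomorphism of the circle carrying this measure to arc length. Then $g$ is bi-Lipschitz and conjugates the group into $O(2)$. It conjugates $-\mathrm{id}$ to a rotation of order two, so $g$ is odd.

Let $H\in G_2$ be the homogeneous extension of $g^{-1}$, and let $Q=gh_0g^{-1}\in O(2)$. Then $H_0$ and $HQH^{-1}$ induce the same map on directions, so they define the same transform. By (9),
$$\mathcal T\phi\simeq\big(\mathcal S(\phi\circ H)\big)\circ Q\circ H^{-1}.$$
This is the required formula, with $B$ equal to $Q$ followed by a rotation. The transform $\phi\mapsto(\mathcal L\phi)\circ B$ is conjugate to $\mathcal T$, so the computation in the proof of Theorem 1 applies to $B$.

For a nonlinear example, use the angle $\vartheta$ on the circle. Put $h_0(\vartheta)=-2\vartheta$ on $[0,\pi/3]$ and $h_0(\vartheta)=-\vartheta/2$ on $[-2\pi/3,0]$, and extend by $h_0(\vartheta+\pi)=h_0(\vartheta)-\pi$. This is an odd, orientation-reversing, bi-Lipschitz involution. Let $H_0$ be its homogeneous extension. By (15), $\phi\mapsto(\mathcal S\phi)\circ H_0$ satisfies conditions 1 and 2. As $h_0$ is not differentiable, no linear map induces it, and Lemma 10 gives the last assertion. $\square$

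## 6. Two consequences and two remarks

For even $\phi$, the Orlicz space $L^\phi$ consists of the measurable $f:[0,1]\to\mathbb R^n$ with $\int\phi(f/\lambda)<\infty$ for some $\lambda>0$.

**Corollary 13.** *Let $n\ge3$. Every automorphism of the family $\{L^\phi:\phi\in\mathcal Y_e(\mathbb R^n)\}$, ordered by inclusion, is induced by a linear map of $\mathbb R^n$. Every inclusion-reversing involution of this family has the form $L^\phi\mapsto L^{(\mathcal L\phi)\circ B}$, with $B\in GL_n$ symmetric or skew-symmetric.*

*Proof.* We need only the standard fact that $L^\psi\subset L^\phi$ if and only if $\phi\preceq\psi$. The "if" part is clear. If $\phi\not\preceq\psi$, convexity gives points $x_k$ with $\phi(x_k/k)>4^k(\psi(x_k)+1)$. Let $f$ take the values $x_k$ on disjoint sets of measure $2^{-k}/(\psi(x_k)+1)$, and vanish elsewhere. Then $f\in L^\psi\setminus L^\phi$. $\square$

One may also drop the additive constant, and write $\phi\preceq_0\psi$ if $\phi\le\psi(C\,\cdot)$ for some $C$. Small levels now matter as well. The transform $\mathcal J$ of [AM2], which satisfies $\{\mathcal J\phi\le t\}=t\{\phi\le1/t\}$, preserves this order and exchanges small and large levels.

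**Corollary 14.** *Let $n\ge2$, and let $\mathcal F$ satisfy the assumptions of Theorem 3 with $\preceq_0$ in place of $\preceq$. After replacing $\mathcal F$ by $\mathcal F\mathcal J$ if necessary, there are $H_0,H_\infty\in G_n$ such that, up to a dilation factor bounded in terms of $\phi$,*
$$\{\mathcal F\phi\le t\}\ \text{ equals }\ H_\infty\{\phi\le t\}\ \text{ for }t\ge1,\quad\text{and }\ H_0\{\phi\le t\}\ \text{ for }0<t\le1.$$

*Proof.* Associate with $\phi$ the pair of profiles of $\phi$ and $\mathcal J\phi$. This identifies the $\preceq_0$-classes with $\mathcal K\times\mathcal K$, reversing the order. To see that it is onto, replace each of two given profiles $K$ by $(CK_t\cap tD)$, so that both equal $D$ at level $1$. Then join them into one family indexed by $t>0$, and use (1) with the supremum over $t>0$.

The minimal non-negligible elements of the product are $(R_u,\bot)$ and $(\bot,R_u)$. Connect two of them if their join dominates a third. The resulting graph has exactly two components, one for each factor, and their suprema are $(\top,\bot)$ and $(\bot,\top)$. So $\mathcal F$ preserves or exchanges the factors. Since $\mathcal J$ exchanges them, we may assume that $\mathcal F$ preserves them. Apply Theorem 3 to each factor. $\square$

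Composing with $\mathcal L$, which reverses $\preceq_0$, we see that every order-reversing isomorphism of these classes comes from $\mathcal L$ or from the polarity transform of [AM2]. The changes of variable at small and at large levels may differ.

**Remark 15.** The assumption $n\ge2$ is necessary. For $\phi\in\mathcal Y_e(\mathbb R)$, the function $p_\phi(x)=\phi(x)/x$ is non-decreasing for $x>0$. Moreover, $\phi\preceq\psi$ exactly when $p_\phi(x)\le Cp_\psi(Cx)$ for some $C$ and all large $x$. Hence, for each $a>0$,
$$(\mathcal F_a\phi)(x)=\int_0^{|x|}p_\phi(y^a)\,dy$$
defines an order automorphism of the classes, with inverse $\mathcal F_{1/a}$. It sends the class of $|x|^p$ to that of $|x|^{1+a(p-1)}$. The involution $\mathcal F_a\mathcal L\mathcal F_{1/a}$ therefore exchanges $|x|^p$ and $|x|^q$ when $(p-1)(q-1)=a^2$. We have not determined all the automorphisms on the line.

**Remark 16.** By John's theorem, a symmetric body up to bounded dilation is a point of $GL_n/O_n$ up to bounded distance. An even profile is thus a path in this symmetric space, and directions record its behaviour at infinity. The contrast between Theorems 1 and 2 resembles that between the quasi-isometric rigidity of $SL_n/SO_n$ for $n\ge3$, proved in [KL] and [EF], and the flexibility of the hyperbolic plane. Those theorems are not used here: our assumptions provide neither a map on the symmetric space nor uniform constants.
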